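# A Pythagorean hybrid argument for unitary channel certification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum gate must be tested before it can be trusted, and the cost of a test is the number of times the gate is run. Jeon and Oh proved that an algorithm without quantum memory needs $\Omega(d/\varepsilon^2)$ queries to tell a $d$-dimensional target unitary from all unitaries at diamond distance at least $\varepsilon$ from it. We give a short elementary proof, which covers adaptivity, arbitrary ancillas and inverse queries. It is the hybrid argument for unstructured search with one new observation: when every query is followed by a measurement, the hybrid errors are bounded entrywise by mutually orthogonal vectors. Pythagoras' theorem then replaces the triangle inequality, and the coherent bound $\sqrt d/\varepsilon$ becomes its square. We also give short proofs of their other three theorems, and reduce the exceptional fraction in their average-case theorem from $e^{-\Omega(d)}$ to $e^{-d(d-1)/2}$.

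## I. Introduction

Quantum computations are assembled from unitary gates, and a miscalibrated gate is again unitary. *Unitary channel certification* asks how many uses of a device are needed to detect such an error. The answer depends on whether the tester can keep quantum information from one use to the next.

Jeon and Oh [1] determined this dependence. In the worst case, certification in dimension $d$ to precision $\varepsilon$ takes $\Theta(d/\varepsilon^2)$ queries without quantum memory and $\Theta(\sqrt d/\varepsilon)$ queries with it. For a typical error, $\mathcal O(1/\varepsilon^2)$ queries suffice. Their main and most demanding result is the lower bound without memory. Its proof is a long analysis of likelihood ratios, whereas the bound with memory follows from a simple hybrid argument.

In this work, we show that a hybrid argument proves both bounds. Each query introduces an error of typical size $\varepsilon/\sqrt d$. With quantum memory the errors can align, and $N$ of them have total size at most $N\varepsilon/\sqrt d$. Without it they can be replaced by orthogonal vectors, whose total size is at most $\sqrt N\,\varepsilon/\sqrt d$. Certification requires the total to reach a constant.

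Section II fixes the model, and Sec. III compares our argument with earlier ones. Sections IV and V present the worst-case and average-case results, and Sec. VI concludes. Complete proofs are in the appendices. The proof of the main theorem consists of Lemma 1 and Appendix A.

## II. Problem setup

Let $d\ge2$ and $0<\varepsilon\le2$. For a unitary $U$ on $\mathbb C^d$, write $\mathcal E_U(\rho)=U\rho U^\dagger$. Operators on the system act as the identity on any ancilla. A known target can be undone, so we take the target to be the identity. The diamond distance to it is

$$
D(\mathcal E_U,\mathcal E_I)=\max_\rho\|U\rho U^\dagger-\rho\|_1=\max_r\,2\sqrt{1-|\langle r|U|r\rangle|^2}. \tag{1}
$$

Here $\rho$ ranges over states, and $r$ over unit vectors, of the system and an ancilla. The second form follows from convexity and the formula for the trace distance between pure states.

The hypotheses are

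$$
H_0:\ \mathcal E_U=\mathcal E_I\qquad\text{vs.}\qquad H_1:\ D(\mathcal E_U,\mathcal E_I)\ge\varepsilon .
$$

A *certification algorithm* accepts with probability at least $2/3$ under $H_0$, and with probability at most $1/3$ for every $U$ satisfying $H_1$. A query applies $U$ or $U^\dagger$. Ancillas may have any finite dimension. As in Ref. [1], we consider two models.

An *incoherent* algorithm draws a random seed $o_0$ and then runs $N$ rounds. In round $k$, it uses the history $\boldsymbol o_{<k}=(o_0,\dots,o_{k-1})$ to choose an input state, the direction of the query, and a positive operator-valued measure (POVM). It makes the query and measures the system and ancilla, obtaining $o_k$. Its decision is a function of the transcript $\boldsymbol o=(o_0,\dots,o_N)$.

A *coherent* algorithm applies arbitrary channels to the system and ancilla between its $N$ queries, and measures at the end.

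## III. Background and Contributions

When the unknown channel may be noisy, Fawzi, Flammarion, Garivier and Oufkir [2] proved the incoherent bound $\Omega(d/\varepsilon^2)$, and Rosenthal et al. [3] proved the coherent bound $\Omega(\sqrt d/\varepsilon)$. Chen, Wang and Zhang [4] later settled that problem in three access models.

Jeon and Oh [1] showed that both bounds hold even when the channel is promised to be unitary. Their incoherent proof rotates the phase of a Haar-random vector. It controls the likelihood ratio on a good set defined by three conditions, using Haar moments up to fourth order and a martingale concentration inequality. We keep their rotation but apply it to a basis vector, as in the hybrid argument of Bennett, Bernstein, Brassard and Vazirani [5].

We know of two other routes to the incoherent bound, although their sources do not state it.

The closest is due to Ambainis, Gilyén and Kokainis [6], who reprove the bound of Sun and Zheng [7] for search with limited coherence. Replacing their sign flip by a small rotation gives Theorem 1 below, with the same constant. They introduce a $\chi^2$-type progress measure and condition it on each history through posterior probabilities. They then prove a multiplicative one-step inequality, change the weights to the null distribution, and convert progress into total variation distance.

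The second route invokes a general bound for adaptive experiments in terms of one-step Hellinger distances. Examples are the approximate chain rule of Refs. [8] and [9, Lemma D.2], and the Hellinger-process bounds of Ref. [10]. In this route the cited theorem carries the whole difficulty of adaptivity.

Our main contribution is to handle adaptivity with one telescoping sum whose terms are made orthogonal. There is no progress measure, posterior, change of weights or imported chain rule. We never divide by a probability, so rare outcomes need no separate treatment. Two ingredients are classical. The single-query estimate is the monotonicity of fidelity under measurement [11], which we prove in one line. When all probabilities are positive, our orthogonalization amounts to the Doob decomposition of the square-root likelihood ratio, which also underlies Hellinger processes [10].

Our second contribution is a short proof of a stronger average-case theorem. It keeps the arithmetic–geometric mean step of Ref. [1]. The Selberg integral, factorial estimates and Hoeffding bounds used there are replaced by Jensen's inequality, a standard way to bound a random-matrix partition function from below [12].

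We include the coherent bounds for completeness and claim no new idea for them. The lower bound follows Ref. [5]. The upper bound amplifies the entanglement infidelity, as in Ref. [4], using the random iteration count of Boyer, Brassard, Høyer and Tapp [13].

## IV. Worst-case query complexity

Our theorems are numbered as in Ref. [1], and each implies its counterpart there.

### A. Query complexity for incoherent algorithms

We begin with the main theorem.

**Theorem 1.** *For all $d\ge2$ and $0<\varepsilon\le2$, every incoherent certification algorithm makes*

$$
N\ge\frac{d}{18\,\varepsilon^2}
$$

*queries. The algorithm may be adaptive, use arbitrary ancillas, and query both $U$ and $U^\dagger$.*

The conditions $\varepsilon<1/2$ and $d>50\varepsilon^2$ of Ref. [1] are not needed. The constant obtained there is about $10^{-8}$.

For the proof we restrict $H_1$ to $d$ alternatives. Put $s=2\sin^{-1}(\varepsilon/2)$, so that $|e^{\pm is}-1|=\varepsilon$, and let

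$$
U_j=I+(e^{is}-1)|j\rangle\langle j|,\qquad j=1,\dots,d .
$$

Each $U_j$ is far from the identity, but the total effect of all of them on any one input is small.

**Lemma 1.** *Each $U_j$ satisfies $H_1$. For every unit vector $r$ of the system and ancilla, and either sign,*

$$
\sum_{j=1}^d\|(U_j^{\pm1}-I)r\|^2=\varepsilon^2. \tag{2}
$$

*Proof.* In Eq. (1), the vector $(|j\rangle+|j'\rangle)/\sqrt2$ with $j'\ne j$ gives the value $2\sin(s/2)=\varepsilon$. The $j$th term of Eq. (2) equals $\varepsilon^2\langle r|(|j\rangle\langle j|\otimes I)|r\rangle$, and these projectors sum to the identity. ∎

Consequently, the square roots of the acceptance probabilities under $I$ and under $U_j$ differ by at least

$$
\kappa:=\sqrt{2/3}-\sqrt{1/3},\qquad\text{where}\quad \kappa^2=1-\tfrac{2\sqrt2}{3}>\tfrac1{18}. \tag{3}
$$

*Proof sketch of Theorem 1.* The square root of the probability of a transcript is a product with one factor per round. Call the factors $x_k$ under $I$ and $y_k$ under $U_j$. Changing them one at a time writes the difference of the two products as a sum of $N$ terms, of which the $k$th contains $x_k-y_k$. We replace $x_k-y_k$ by its component orthogonal to $y_k$. Since all the $x$'s and $y$'s are nonnegative, this can only increase each term, and it makes the $N$ terms orthogonal. Pythagoras' theorem and Eq. (2) then give $d\kappa^2\le N\varepsilon^2$. Appendix A contains the full proof. ∎

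The bound is attained by the following test [1, 2].

> **Algorithm 1.** Repeat $N$ times: draw a Haar-random $|\psi\rangle\in\mathbb C^d$, apply $U$, and measure $\{|\psi\rangle\langle\psi|,\,I-|\psi\rangle\langle\psi|\}$. Accept if the first outcome occurs every time.

Its performance depends only on the entanglement infidelity

$$
\gamma=1-|\tau|^2,\qquad\text{where}\quad\tau=\operatorname{Tr}(U)/d .
$$

Indeed, $\mathbb E\,|\psi\rangle\langle\psi|^{\otimes2}=(I+\mathrm{SWAP})/(d(d+1))$, so one round rejects with probability

$$
1-\frac{d+|\operatorname{Tr}U|^2}{d(d+1)}=\frac{d\,\gamma}{d+1}. \tag{4}
$$

**Lemma 2** (cf. [4, Lemma 2.2]). *Under $H_1$, we have $\gamma\ge\varepsilon^2/(4d)$.*

*Proof.* The square root in Eq. (1) is the distance from $Ur$ to the line $\mathbb Cr$. It is therefore at most $\|(U-\tau I)r\|$. This is at most the Frobenius norm of $U-\tau I$, which equals $\sqrt{d\gamma}$. ∎

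Hence $\mathcal O(d/\varepsilon^2)$ rounds of Algorithm 1 suffice.

### B. Query complexity for coherent algorithms

With quantum memory the orthogonality is no longer available, and the same alternatives give the square root of the previous bound.

**Theorem 2.** *For all $d\ge2$ and $0<\varepsilon\le2$, every coherent certification algorithm makes $N\ge\sqrt{d/18}\,/\varepsilon$ queries to $U$ and $U^\dagger$.*

*Proof sketch.* We telescope the final state instead of the transcript probabilities. The triangle inequality gives $d\kappa^2\le N^2\varepsilon^2$. See Appendix B 1. ∎

This bound is also tight.

**Theorem 3.** *Some coherent certification algorithm makes at most $4\lceil4\sqrt d/\varepsilon\rceil$ queries to $U$ and $U^\dagger$.*

Let $|\Phi\rangle=d^{-1/2}\sum_j|j\rangle|j\rangle$, and put $R=2|\Phi\rangle\langle\Phi|-I$ and $G=URU^\dagger R$. The operator $G$ is a Grover rotation. Its angle is unknown, so we apply it a random number of times.

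> **Algorithm 2.** Set $m=\lceil4\sqrt d/\varepsilon\rceil$ and repeat the following four times.
>
> 1. Draw $t$ uniformly from $\{1,\dots,m\}$.
> 2. Prepare $G^{t/2}|\Phi\rangle$ if $t$ is even, and $G^{(t-1)/2}U|\Phi\rangle$ if $t$ is odd.
> 3. Measure $\{|\Phi\rangle\langle\Phi|,\,I-|\Phi\rangle\langle\Phi|\}$.
>
> Accept if the first outcome occurs all four times.

The analysis, in Appendix B 2, needs no singular value transformation.

## V. Average-case query complexity

The unitaries $U_j$ are hard to detect because all but one of their eigenvalues coincide. To model a typical error, Ref. [1] introduces the ensemble $\varepsilon$-CUE, the Haar measure conditioned on $D(\mathcal E_U,\mathcal E_I)=\varepsilon$.

We use the explicit definition given in Appendix C of that paper. Up to a global phase and relabeling, the eigenvalues are $z_k=e^{ist_k}$, where $t_1=0$ and $t_2=1$. The vector $(t_3,\dots,t_d)\in[0,1]^{d-2}$ has density proportional to

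$$
V=\prod_{k<l}|z_k-z_l|^2. \tag{5}
$$

**Theorem 4.** *Let $d\ge2$, $0<\varepsilon<2$ and $N=\lceil360/\varepsilon^2\rceil$. Algorithm 1 always accepts under $H_0$. It rejects with probability at least $2/3$ for all $U$ outside a set of $\varepsilon$-CUE measure at most $e^{-d(d-1)/2}$.*

The reason is that $d^2\gamma$ is the sum of the numbers $|z_k-z_l|^2$, whose product is $V$. A small sum forces a small product, so spectra that are hard to detect have very small density. Appendix C gives the proof.

## VI. Discussion

We have derived both lower bounds from Eq. (2) and a telescoping sum. The quadratic gap between them is the gap between Pythagoras' theorem and the triangle inequality.

The two proofs use only an upper bound on the sum in Eq. (2), which has two consequences. First, Theorems 1 and 2 remain true if a control register selects among $U$, $U^\dagger$ and $I$, because the sum is still at most $\varepsilon^2$.

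Second, the proofs apply to any spectrum. Given $U$ with $\gamma>0$, choose its global phase so that $\tau\ge0$. Let $U_1,\dots,U_d$ be obtained by cyclically shifting its eigenvalues along an eigenbasis. Then $\sum_jU_j=d\tau I$, so the sum in Eq. (2) equals $2d(1-\tau)\le2d\gamma$. Distinguishing the identity from all conjugates of $U$ therefore takes $\Omega(1/\gamma)$ incoherent queries and $\Omega(1/\sqrt\gamma)$ coherent queries. Algorithm 1, and Algorithm 2 with $m=\lceil2/\sqrt\gamma\rceil$, match these bounds.

The orthogonalization relies on the nonnegativity of the square roots of probabilities. It would be interesting to find a substitute for testers that keep a few qubits between queries.

## Appendix A: Worst-case query complexity for incoherent algorithms

*Proof of Theorem 1.* By enlarging the ancilla, we may assume that every input state is pure. Let $r_k$ be the input and $\{E_{o_k}\}$ the POVM in round $k$. These, and the sign in $U^{\pm1}$, are determined by the history $\boldsymbol o_{<k}$.

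Fix $j$, and let $p_0$ and $p_j$ be the distributions of the transcript under $I$ and $U_j$. Put

$$
x_0=\sqrt{\Pr(o_0)},\qquad x_k=\big\|\sqrt{E_{o_k}}\,r_k\big\|,\qquad y_k=\big\|\sqrt{E_{o_k}}\,U_j^{\pm1}r_k\big\|\qquad(1\le k\le N).
$$

Then $\sqrt{p_0}=x_0x_1\cdots x_N$ and $\sqrt{p_j}=x_0y_1\cdots y_N$. A factor with index $k$ depends only on $o_0,\dots,o_k$.

*One query.* For a fixed history, $x_k$ and $y_k$ are unit vectors indexed by $o_k$, with nonnegative entries. Let

$$
u_k=x_k-\langle x_k,y_k\rangle\,y_k ,
$$

which is the component of $x_k-y_k$ orthogonal to $y_k$. Since $\langle x_k,y_k\rangle\le1$, we have $x_k-y_k\le u_k$ entrywise. The reverse triangle inequality and $\sum_{o_k}E_{o_k}=I$ give

$$
\sum_{o_k}u_k^2\le\sum_{o_k}(x_k-y_k)^2\le\sum_{o_k}\big\|\sqrt{E_{o_k}}\,(U_j^{\pm1}-I)r_k\big\|^2=\|(U_j^{\pm1}-I)r_k\|^2. \tag{A1}
$$

*Telescoping.* Define $\Delta_k=x_0\cdots x_{k-1}\,u_k\,y_{k+1}\cdots y_N$, a vector indexed by transcripts. For every transcript,

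$$
\sqrt{p_0}-\sqrt{p_j}=\sum_{k=1}^Nx_0\cdots x_{k-1}\,(x_k-y_k)\,y_{k+1}\cdots y_N\le\sum_{k=1}^N\Delta_k. \tag{A2}
$$

*Orthogonality.* For $k\le l$, evaluate $\sum_{\boldsymbol o}\Delta_k\Delta_l$ by summing over $o_N,o_{N-1},\dots$ in this order. Each factor $y_i^2$ with $i>l$ sums to one. If $k<l$, the next sum is $\sum_{o_l}y_lu_l=0$, so $\Delta_k\perp\Delta_l$. If $k=l$, the next sum is bounded by Eq. (A1), and the remaining factor $(x_0\cdots x_{k-1})^2$ is $p_0(\boldsymbol o_{<k})$. By Pythagoras' theorem,

$$
\Big\|\sum_k\Delta_k\Big\|^2=\sum_k\|\Delta_k\|^2\le\sum_{k=1}^N\mathbb E_{\boldsymbol o\sim p_0}\|(U_j^{\pm1}-I)r_k\|^2. \tag{A3}
$$

*Conclusion.* By Eq. (A2), $0\le\sqrt{p_0}\le\sqrt{p_j}+\sum_k\Delta_k$ entrywise. Taking Euclidean norms over the set $A$ of accepted transcripts gives

$$
\sqrt{p_0(A)}\le\sqrt{p_j(A)}+\Big\|\sum_k\Delta_k\Big\| .
$$

By Eq. (3), the left side of Eq. (A3) therefore exceeds $1/18$. Now sum Eq. (A3) over $j$. Neither $p_0$ nor the choices made at a given history depend on $j$, so Eq. (2) yields $d/18\le N\varepsilon^2$. ∎

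As in Ref. [1], we have written the outcomes as discrete. A general POVM has the form $E_o\,\mu(do)$, where $\mu$ is its trace measure. The proof is unchanged if sums over $o_k$ are read as integrals against $\mu$, and probabilities as densities. A continuous seed is treated in the same way.

## Appendix B: Worst-case query complexity for coherent algorithms

### 1. Lower bound

*Proof of Theorem 2.* Purify the input to a vector $r_1$, and dilate the channel following query $k$ to an isometry $C_k$. Under the identity, query $k$ receives $r_k=C_{k-1}\cdots C_1r_1$, and the final state is $\Psi_0=C_Nr_N$. Under $U_j$, query $k$ applies $W_k=U_j^{\pm1}$, and the final state $\Psi_j$ satisfies

$$
\Psi_j-\Psi_0=\sum_{k=1}^N(C_NW_N)\cdots(C_{k+1}W_{k+1})\,C_k(W_k-I)r_k .
$$

Let $E$ be the accepting POVM element. By Eq. (3) and the triangle inequality,

$$
\kappa\le\|\sqrt E\,\Psi_0\|-\|\sqrt E\,\Psi_j\|\le\|\Psi_j-\Psi_0\|\le\sum_k\|(W_k-I)r_k\| .
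$$

The Cauchy–Schwarz inequality gives $\kappa^2\le N\sum_k\|(W_k-I)r_k\|^2$. Summing over $j$ and using Eq. (2), we obtain $d/18\le N^2\varepsilon^2$. ∎

### 2. Upper bound

*Proof of Theorem 3.* Each repetition of Algorithm 2 makes $t\le m$ queries. Under $H_0$ the prepared state is $|\Phi\rangle$ up to a phase, so the algorithm accepts.

Assume $H_1$. Choose the global phase of $U$ so that $\langle\Phi|U|\Phi\rangle=\tau=\cos\alpha$ with $0<\alpha\le\pi/2$. Then $\sin\alpha=\sqrt\gamma$, and Lemma 2 gives $m\sin\alpha\ge2$.

On the real plane spanned by $|\Phi\rangle$ and $U|\Phi\rangle$, the operator $G$ is the reflection about the first vector followed by the reflection about the second. It is thus a rotation by $2\alpha$. For either parity of $t$, the prepared state is $|\Phi\rangle$ rotated by $t\alpha$. One repetition therefore rejects with probability

$$
\frac1m\sum_{t=1}^m\sin^2(t\alpha)=\frac12-\frac1{2m}\operatorname{Re}\sum_{t=1}^me^{2it\alpha}\ge\frac12-\frac1{2m\sin\alpha}\ge\frac14 .
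$$

All four repetitions pass with probability at most $(3/4)^4<1/3$. ∎

## Appendix C: Average-case query complexity

*Proof of Theorem 4.* Under $H_0$, Eq. (4) shows that no round rejects. For $U\sim\varepsilon$-CUE, let $M=d(d-1)/2$ and

$$
S=\frac1M\sum_{k<l}|z_k-z_l|^2=\frac{d^2-|\operatorname{Tr}U|^2}{M}=\frac{d^2\gamma}{M}.
$$

We first bound the normalizing constant $Z=\mathbb E\,V$ of Eq. (5), where $\mathbb E$ is over independent uniform $t_3,\dots,t_d\in[0,1]$. Concavity of the sine on $[0,\pi/2]$ gives

$$
|z_k-z_l|=2\sin\big(s|t_k-t_l|/2\big)\ge\varepsilon|t_k-t_l| .
$$

The mean $\mathbb E\ln|t_k-t_l|$ equals $0$, $-1$ or $-3/2$, according to whether none, one or both of the two points are random. By Jensen's inequality,

$$
Z\ge\exp(\mathbb E\ln V)\ge(e^{-3}\varepsilon^2)^M .
$$

The arithmetic–geometric mean inequality gives $V\le S^M$. Hence

$$
\Pr_{U\sim\varepsilon\text{-CUE}}\big(S\le e^{-4}\varepsilon^2\big)=\frac{\mathbb E\big[V\,\mathbf 1\{S\le e^{-4}\varepsilon^2\}\big]}{Z}\le\frac{(e^{-4}\varepsilon^2)^M}{(e^{-3}\varepsilon^2)^M}=e^{-M}.
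$$

For every other $U$, Eq. (4) shows that one round rejects with probability

$$
\frac{d-1}{2(d+1)}\,S\ge\frac{\varepsilon^2}{6e^4}.
$$

Since $6e^4\ln3<360$, all $N=\lceil360/\varepsilon^2\rceil$ rounds pass with probability less than $1/3$. ∎
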